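# Learning Boolean functions with overlapping decompositions from chosen examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reconstruction of a Boolean function that decomposes over given, overlapping groups of variables, with arbitrary unknown component functions. The examples are chosen in advance by the algorithm, and the error is measured under a product distribution. Suppose that every variable lies in a bounded number of groups, each group has at most $s$ variables, and the groups are processed in a given order with $w$ intermediate states. Then an extension of the examples with expected error $\varepsilon$, not necessarily decomposable itself, can be constructed in time $2^s(nw/\varepsilon)^{O(\log n)}$. In this model we obtain quasi-polynomial algorithms for bounded-read formulas of bounded fan-in with a given skeleton, and for bounded-read oblivious branching programs of polynomial width with a given reading order. The method also learns, in quasi-polynomial time, every function having polylogarithmic multiparty protocols under all partitions of its variables among a fixed number of players.

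## 1. Introduction

The following problem is met in knowledge acquisition, in reliability analysis and in the testing of circuits. A Boolean function of $n$ attributes is known to have the form

$$f=g(S_0,h_1(S_1),\dots,h_k(S_k)).\tag{1}$$

The groups of attributes $S_i$ are given, but the functions $g,h_1,\dots,h_k$ are not. How many examples, and how much computation, are needed to predict $f$?

For instance, let the attributes be the opinions of $n$ experts, each of whom sits on at most three of $k$ committees. Every committee reaches a verdict by an unknown rule, and the verdicts are combined by another unknown rule. We can observe the final decision for any profile of opinions, but never the verdicts. One would like the work to be governed by the sizes of the tables of these rules, rather than by the $2^n$ profiles.

The observations form a *partially defined Boolean function* (pdBf), that is, a pair $(T,F)$ of disjoint sets of true and false vectors. A Boolean function agreeing with them is an *extension*. Boros, Gurvich, Hammer, Ibaraki and Kogan [5] studied the existence of extensions of the form (1), motivated in part by the expectation that known structure should help in forming a theory from data. They proved that this problem is NP-complete already for $k=2$. Searching for the groups is also NP-complete [18]. We show that the expectation is nevertheless justified when the examples can be chosen, even if the groups overlap and the decomposition has many levels.

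Disjoint groups are well understood. Read-once formulas with arbitrary gates of bounded fan-in can be learned from queries in polynomial time [6]. So can functions of small rank across every cut of a given ordering of the variables [4]. Overlap destroys both properties: a formula reading each variable three times may have exponential rank across every balanced cut (Example 1). For de Morgan formulas of linear size a bound $2^{\tilde O(\sqrt n)}$ is known (see [15]). For general formulas and branching programs of size $n^{1.99}$, Servedio and Tan [20] obtain time $2^{n-n^{\Omega(1)}}$. These two results require neither a known structure nor a product distribution. We know of no earlier quasi-polynomial algorithm for bounded overlap under those two assumptions.

Our method is connected with lower bounds. Carmosino et al. [7] derive query learning algorithms from natural proofs, for circuit classes containing $\mathrm{AC}^0[p]$. The closest earlier work is by Karchmer, who uses the multiparty method of Babai, Nisan and Szegedy [3] to predict a function from its restrictions. He obtains average-case learning [16], and agnostic query learning in time about $2^{n-n/p}$ for certain circuits having $p$-party protocols [17].

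In this paper the restrictions are themselves learned, recursively. The difficulty is that the recursion has logarithmic depth. A step requiring accuracy $\varepsilon^2$ in order to deliver accuracy $\varepsilon$ is therefore useless. Our main tool, Proposition 4, is a prediction step whose error is *linear* in the errors of the restrictions, however many of them it consults.

## 2. Main results

Let $V$ be the set of $n\ge2$ variables, and let $x[S]$ be the projection of a vector $x$ on $S\subseteq V$. We write the values of $f$ as $+1$ (true) and $-1$ (false). Throughout, $\mu$ is a product distribution on $\{0,1\}^V$ from which we can sample, $\operatorname{dist}(f,f')=\Pr_\mu[f\ne f']$, and $0<\varepsilon\le1/2$.

A class $\mathcal C$ is *learned at cost $N$* if a randomized algorithm does the following.

(i) It selects at most $N$ vectors, before seeing any value of $f$.

(ii) It receives the values of $f$ on these vectors, which form a pdBf $(T,F)$.

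(iii) It outputs a program for an extension $H$ of $(T,F)$, such that $\mathbb E\operatorname{dist}(H,f)\le\varepsilon$ whenever $f\in\mathcal C$.

Both the algorithm and an evaluation of $H$ must take time at most $Nn^{O(1)}$. We do not require $H\in\mathcal C$. The algorithm has *error factor* $K$ if, for every Boolean function $f$,

$$\mathbb E\operatorname{dist}(H,f)\le\varepsilon+K\min_{f^*\in\mathcal C}\operatorname{dist}(f,f^*).$$

This allows for wrong values, and for unspecified values filled in arbitrarily.

A *cascade of width $w\ge2$* over nonempty sets $S_1,\dots,S_k$ is a computation

$$y_i=h_i(y_{i-1},x[S_i]),\qquad i=1,\dots,k,$$

where $y_0$ is constant, every $y_i$ takes at most $w$ values, the $h_i$ are arbitrary, and $f=y_k$. The *overlap* of a list of sets is the largest number of them containing one variable.

**Theorem 1.** *Let $S_1,\dots,S_k$ be given sets of size at most $s$ and overlap at most $d$. The cascades of width $w$ over these sets are learned*

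(a) *at cost $2^s(nw/\varepsilon)^{O(\log n)}$, with error factor $n^{O(1)}$, if $d$ is fixed;*

(b) *at cost $\exp\big(2^{O(\sqrt d)}(s+\log n\,\log(nw/\varepsilon))\big)$ for every $d$.*

*The constants in* (a) *depend on $d$, and those in* (b) *are absolute.*

The factor $2^s$ in (a) is necessary. A random function of one group of size $s$ cannot be predicted with expected error $1/4$, under the uniform distribution, from fewer than $2^{s-1}$ values.

The *skeleton* of a formula is its tree together with the variables at the leaves.

**Corollary 1.** *Let $d$ be fixed.*

(a) *The functions* (1)*, for given sets of size at most $s$ and overlap at most $d$, are learned at cost $2^s(2^kn/\varepsilon)^{O(\log n)}$.*

(b) *The formulas with a given skeleton, in which every variable occurs at most $d$ times and the unknown gates have at most $a$ inputs, are learned at cost $(n^a/\varepsilon)^{O(\log n)}$.*

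(c) *The oblivious read-$d$ branching programs of width $w$ with a given reading order are learned at cost $(nw/\varepsilon)^{O(\log n)}$.*

(d) *For fixed $\varepsilon,c>0$, the oblivious branching programs of length $o(n\log^2n)$ and width at most $2^{n^{1-c}}$, with a given reading order, are learned at cost $2^{o(n)}$.*

The range of lengths in (d) is that of the $\Omega(n\log^2 n)$ lower bound of [3].

The next two results need no knowledge of the structure. In a *$p$-party protocol* the variables are partitioned into $p$ classes, player $j$ sees all classes except the $j$th, and the players broadcast bits. The last bit is the answer.

**Theorem 2.** *Let $p\ge2$. Consider the functions that have, for every partition of $V$ into $p$ classes, a public-coin protocol of at most $c$ bits which is correct on each input with probability at least $1/2+2^{-c}$. They are learned at cost*

$$\exp\big(2^{O(p)}\log n\,(c\log n+\log(1/\varepsilon))\big).$$

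A *vote of weight $\Lambda$* of $\pm1$-valued functions $g_l$ is the sign of a nowhere vanishing sum $\sum a_lg_l$, with integers $a_l$ satisfying $\sum|a_l|\le\Lambda$.

**Theorem 3.** *Let $k\ge2$. Consider the functions $g(h_1(S_1),\dots,h_k(S_k))$ in which the sets $S_i$ are unknown, have size at most $s$ and overlap arbitrarily, the $h_i$ are arbitrary Boolean functions, and $g$ is a vote of weight $\Lambda$ of symmetric functions of subsets of its arguments. They are learned at cost*

$$\exp\big(2^{O(\sqrt{\log k})}\,s^2\log^2n\,\log(\Lambda/\varepsilon)\big).$$

This cost is $2^{n^{o(1)}}$ when $k,\Lambda,1/\varepsilon$ are polynomial in $n$ and $s=n^{o(1)}$. Faster algorithms are known for some subclasses of those in Theorems 2 and 3, such as functions of a few halfspaces [9] and votes of parities [14] under the uniform distribution.

## 3. Basic notations

A *cylinder product* on $X_1\times\dots\times X_p$ is a function $u_1\cdots u_p$, where $u_j$ has values in $[-1,1]$ and does not depend on the $j$th argument. Let $1\le\Lambda\le R$. A $\pm1$-valued function $M$ is *$(R,\Lambda)$-cylindrical* if

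$$1\le MG\le\Lambda\quad\text{everywhere}$$

for some linear combination $G$ of cylinder products whose coefficients have absolute sum at most $R$.

An *array of dimension $q$* is a real function on $[L]^q$, where $[L]=\{1,\dots,L\}$. We denote its average by $\mathrm{av}(r)$, and its slice with last coordinate $c$ by $r_c$. An array with values in $[-1,1]$ is a *feature*, and one with values $\pm1$ is a *sign array*. For sign arrays, $\operatorname{dist}$ is the fraction of differing entries.

The *box seminorm* is defined by

$$\|r\|_\square^{2^q}=\mathbb E_{c^0,c^1\in[L]^q}\prod_{\omega\in\{0,1\}^q}r(c_1^{\omega_1},\dots,c_q^{\omega_q}).$$

For $q=1$ it equals $|\mathrm{av}(r)|$. It is well known that it satisfies the triangle inequality, and that

$$|\mathrm{av}(rC)|\le\|r\|_\square\quad\text{for every cylinder product }C\tag{2}$$

(see [3] and [11, Appendix B]). The definition also gives $\|r\|_\square\le\max|r|$, and

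$$\|r\|_\square^{2^q}=\mathbb E_{c,c'}\|r_cr_{c'}\|_\square^{2^{q-1}}\quad(q\ge2),\tag{3}$$

$$\|r\|_\square^{2^q}\le\mathrm{av}|r|\quad\text{for every feature }r.\tag{4}$$

For a list $\Phi$ of features and $\lambda>0$, let $K(\Phi,\lambda)$ be the convex set of features $r$ with $\|r\varphi\|_\square\le\lambda$ for all $\varphi\in\Phi$. Put

$$\psi(z)=\min(z,\Lambda z),\qquad \ell(z)=\max(0,\,1-z,\,z-\Lambda).$$

The *defect* of a sign array $Y$ is

$$\Delta(Y;\Phi,\lambda)=\max_{r\in K(\Phi,\lambda)}\mathrm{av}\,\psi(rY).$$

It measures how much of $Y$ is not explained by members of $\Phi$ multiplied by cylinder products.

**Proposition 1.**

(a) *We have $0\le\Delta\le1$, and $|\Delta(Y;\Phi,\lambda)-\Delta(Y';\Phi,\lambda)|\le2\Lambda\operatorname{dist}(Y,Y')$.*

(b) *If $M$ is $(R,\Lambda)$-cylindrical, then $\Delta(M;\{1\},\lambda)\le R\lambda$.*

(c) *In dimension one,*

$$\Delta(Y;\Phi,\lambda)=\min_{\alpha\in\mathbb R^\Phi}\Big\{\mathrm{av}\,\ell\Big(Y\sum_\varphi\alpha_\varphi\varphi\Big)+\lambda\sum_\varphi|\alpha_\varphi|\Big\}.$$

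**Proof.** (a) The array $r=0$ is feasible. For $|z|\le1$ we have $\psi(z)\le1$ and $|\psi(z)-\psi(-z)|\le1+\Lambda\le2\Lambda$.

(b) Since $1\le MG\le\Lambda$, we have $\psi(rM)\le(rM)(MG)=rG$ at every entry. Now apply (2).

(c) The infimum over $\alpha$ of $\sum_\varphi(\lambda|\alpha_\varphi|-\alpha_\varphi\,\mathrm{av}(r\varphi))$ is $0$ if the feature $r$ lies in $K(\Phi,\lambda)$, and $-\infty$ otherwise. Add it to the objective, and exchange the two optimizations by linear programming duality. The maximum over $r$ can then be taken entrywise, and $\max_{|z|\le1}(\psi(z)-zh)=\ell(h)$. □

## 4. Completing an array

We shall predict one entry $M(t)$ of a cylindrical array from $p$ imperfect copies $Y_1,\dots,Y_p$. The copy $Y_j$ may be read only at positions whose $j$th coordinate differs from $t_j$. For matrices this resembles cross approximation [10].

We remove one dimension at a time. The progress argument is of the kind used for weak regularity [8].

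**Proposition 2.** *Let $q\ge2$ and $0<\lambda,\delta\le1$. Put $\lambda'=\lambda^2/4$, let $0<\theta\le(\lambda')^{2^{q-1}}$, and let $J\ge\delta^{-2}\theta^{-3}$ be an integer. Let $Y$ be a sign array and $\Phi$ a list of features, all of dimension $q$.*

*From $\Phi$ and $J$ independent uniformly random slices of $Y$, one can compute for every $c\in[L]$ a list $\Phi'_c$ of $J|\Phi|$ features of dimension $q-1$ such that*

$$\mathbb E\,\frac1L\sum_c\Delta(Y_c;\Phi'_c,\lambda')\le\Delta(Y;\Phi,\lambda)+3\delta.$$

**Proof.** Let $c_0,\dots,c_{J-1}$ be the random indices. Define

$$O_c(r)=\mathrm{av}\,\psi(rY_c)-\delta\,\mathrm{av}(r^2).$$

Since $\psi$ is concave,

$$O_c\Big(\frac{r+r'}2\Big)\ge\frac{O_c(r)+O_c(r')}2+\delta\,\mathrm{av}\Big(\Big(\frac{r-r'}2\Big)^2\Big).\tag{5}$$

Start with empty lists $\Phi^0_c$. In round $\tau=0,\dots,J-1$, let $v^\tau_c$ be the maximum of $O_c$ on $K(\Phi^\tau_c,\lambda')$. Let $r^\tau_c$ be a point of this set with $O_c(r_c^\tau)\ge v^\tau_c-\delta\theta^2$, chosen by a fixed deterministic procedure. Obtain $\Phi^{\tau+1}_c$ by appending to $\Phi^\tau_c$ the features

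$$\varphi_c\,\varphi_{c_\tau}\,r^\tau_{c_\tau},\qquad\varphi\in\Phi.$$

Finally, put $\Phi'_c=\Phi^J_c$, and define $v^J_c$ as above. Only the arrays $r^\tau_{c_\tau}$ have to be computed, so only the selected slices of $Y$ are read. The other $r^\tau_c$ serve in the analysis.

The average $v^\tau$ of the numbers $v^\tau_c$ lies in $[0,1]$, and no $v_c^\tau$ increases with $\tau$. Let $r^\tau$ be the array with slices $r^\tau_c$. Call round $\tau$ *bad* if $\|r^\tau\varphi\|_\square>\lambda$ for some $\varphi\in\Phi$. This is determined before $c_\tau$ is drawn.

Consider a bad round and such a $\varphi$, and put $a=2^{q-1}$. By (3),

$$\mathbb E_{c,c'}\|r^\tau_c\varphi_c\varphi_{c'}r^\tau_{c'}\|_\square^a>\lambda^{2a}=(4\lambda')^a.$$

These seminorms are at most $1$. Hence at least a fraction $(4^a-3^a)(\lambda')^a\ge\theta$ of the pairs $(c,c')$ have seminorm at least $3\lambda'$.

Take such a pair, and suppose that $c_\tau=c'$. Then $u=\varphi_c\varphi_{c'}r^\tau_{c'}$ belongs to $\Phi^{\tau+1}_c$. Let $r$ attain $v^{\tau+1}_c$, and put $\rho=(r^\tau_c-r)/2$. Since $\|ru\|_\square\le\lambda'$, the triangle inequality gives $\|\rho u\|_\square\ge\lambda'$. By (4), $\mathrm{av}|\rho|\ge\theta$, and so $\mathrm{av}(\rho^2)\ge\theta^2$. The midpoint of $r$ and $r^\tau_c$ lies in $K(\Phi^\tau_c,\lambda')$. Thus (5) yields

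$$v^\tau_c\ge\tfrac12\big(v^{\tau+1}_c+v^\tau_c-\delta\theta^2\big)+\delta\theta^2,$$

that is, $v^\tau_c-v^{\tau+1}_c\ge\delta\theta^2$.

It follows that a bad round decreases $v^\tau$ by at least $\delta\theta^3$ in conditional expectation. The expected number of bad rounds is therefore at most $1/(\delta\theta^3)\le\delta J$. In particular, all rounds are bad with probability at most $\delta$.

If round $\tau$ is not bad, then $r^\tau\in K(\Phi,\lambda)$, and

$$v^J\le v^\tau\le\mathrm{av}\,\psi(r^\tau Y)+\delta\theta^2\le\Delta(Y;\Phi,\lambda)+\delta.$$

Hence $\mathbb Ev^J\le\Delta(Y;\Phi,\lambda)+2\delta$. Since $\Delta(Y_c;\Phi'_c,\lambda')\le v^J_c+\delta$, the statement follows. □

The points $r^\tau_c$ can be found in polynomial time by the ellipsoid method [12]. Indeed, the objective is concave and Lipschitz. The feasible set is convex, has an explicit membership test, and lies between the cubes of radii $\lambda'$ and $1$ about the origin. If $r$ is feasible, then so is every array within $\sigma\lambda'$ of $(1-\sigma)r$ in each entry, for $0<\sigma<1$. Thus the solutions can be rounded to $O(\log(\Lambda/\delta\theta))$ bits per entry, and the precision does not grow from round to round.

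**Proposition 3.** *Let $Y$ be a sign array and $\Phi$ a nonempty list of features, all of dimension one. From $\Phi$ and $J$ independent uniformly random entries of $Y$, one can compute a sign array $Z$ with*

$$\mathbb E\operatorname{dist}(Z,Y)\le\Delta(Y;\Phi,\lambda)+\frac2\lambda\sqrt{\frac{2\ln(2|\Phi|)}J}.$$

**Proof.** Minimize the sample average of $\ell(Y\sum\alpha_\varphi\varphi)$ subject to $\sum|\alpha_\varphi|\le1/\lambda$. This is a linear program. Let $Z$ be the sign of the resulting combination, with ties broken arbitrarily.

The minimizer in Proposition 1(c) is feasible, because $\Delta\le1$. For a $1$-Lipschitz loss and features bounded by $1$, the expected excess loss of empirical minimization over this $\ell_1$-ball is at most the last term of the statement. This is the standard Rademacher bound [21, Chapter 26]. Finally, the loss is at least $1$ wherever $Z\ne Y$. □

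Given $p\ge2$, $R\ge\Lambda\ge1$ and $0<\delta\le1/2$, set

$$\theta=(\delta/4R)^{2^p},\quad J=\lceil\theta^{-5}\rceil,\quad L=\lceil pJ/\delta\rceil,\quad\lambda_q=4(\delta/4R)^{2^{p-q}}.\tag{6}$$

For $t\in[L]^p$, let $Y^q$ be the array of dimension $q$ obtained from $Y_q$ by fixing its last $p-q$ coordinates to $t_{q+1},\dots,t_p$.

**Algorithm COMPLETE**

1. Let $\Phi_p=\{1\}$.
2. For $q=p,\dots,2$, apply Proposition 2 to $Y^q$, $\Phi_q$ and $\lambda_q$, and let $\Phi_{q-1}=\Phi'_{t_q}$.
3. For $q=1$, apply Proposition 3 to $Y^1$, $\Phi_1$ and $\lambda_1$, and answer $Z(t_1)$.

If at any stage $q$ one of the $J$ random indices equals $t_q$, the algorithm stops before reading the corresponding entries and answers $+1$.

**Proposition 4.** *Let $M,Y_1,\dots,Y_p$ be sign arrays on $[L]^p$, where $M$ is $(R,\Lambda)$-cylindrical. Algorithm COMPLETE runs in time $L^{O(p)}$, and reads $Y_j$ only at positions $c$ with $c_j\ne t_j$. For uniformly random $t$, its answer differs from $M(t)$ with probability at most*

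$$4\Lambda\sum_{j=1}^p\operatorname{dist}(Y_j,M)+3p\delta.$$

**Proof.** The restriction on reading holds by construction. There are at most $J^p\le L^p$ features, each of at most $L^p$ entries, which gives the time bound.

The algorithm stops early with probability at most $pJ/L\le\delta$. We may therefore analyse the version which never stops, and add $\delta$ to its error. In that version $t_q$ is independent of $Y^q$, of $\Phi_q$ and of the indices drawn at stage $q$.

By (6), we have $\lambda_{q-1}=\lambda_q^2/4$, $\theta\le\lambda_{q-1}^{2^{q-1}}$ and $J\ge\delta^{-2}\theta^{-3}$. Thus Proposition 2 applies. Define $M^q$ from $M$ in the same way as $Y^q$, and put

$$D_q=\mathbb E\,\Delta(M^q;\Phi_q,\lambda_q),\qquad e_q=\operatorname{dist}(Y_q,M).$$

Proposition 1(b) gives $D_p\le\delta$. Both $\operatorname{dist}(Y^q,M^q)$ and $\operatorname{dist}(Y^q_{t_q},M^{q-1})$ have expectation $e_q$. Using Proposition 1(a) before and after Proposition 2, we get

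$$D_{q-1}\le\mathbb E\,\Delta(Y^q;\Phi_q,\lambda_q)+3\delta+2\Lambda e_q\le D_q+4\Lambda e_q+3\delta.$$

In the last stage $|\Phi_1|=J^{p-1}$ and $\lambda_1\delta\ge\theta$. Moreover,

$$8\ln(2J^{p-1})/J\le48p\,\theta^4\le\theta^2.$$

So the last term in Proposition 3 is at most $\delta$. The answer is therefore wrong with probability at most $e_1+(D_1+2\Lambda e_1)+\delta$. Adding up these inequalities proves the bound. □

## 5. Splitting trees

A *splitting tree* is a rooted tree whose nodes carry subsets of $V$, with $V$ at the root. An inner node with set $W$ also carries $p\ge2$ disjoint nonempty *parts* $A_1,\dots,A_p\subseteq W$. It has $p$ children, with sets $W\setminus A_1,\dots,W\setminus A_p$. The parts need not cover $W$.

A function $f^*$ *fits* the tree with parameters $(R,\Lambda)$ if the following holds at every inner node. For each assignment to $V\setminus(A_1\cup\dots\cup A_p)$, the resulting function of $x[A_1],\dots,x[A_p]$ is $(R,\Lambda)$-cylindrical.

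**Proposition 5.** *Let a splitting tree be given, with depth at most $D\ge1$, at most $P\ge2$ parts at each inner node, and at most $m_0$ variables at each leaf. Put $\kappa=4P\Lambda$. The functions fitting it with parameters $(R,\Lambda)$ are learned at cost*

$$2^{m_0}\big(R\kappa^D/\varepsilon\big)^{2^{O(P)}D},$$

*with error factor $2\kappa^D$.*

**Proof.** Let $\delta=\varepsilon/(3P\kappa^D)$. For each node $v$ with set $W$ we construct a random operator $\mathcal A_v$ on the Boolean functions of $W$. Its result will depend only on the values of its argument on a set $Q_v$. At a leaf, $\mathcal A_v$ is the identity and $Q_v=\{0,1\}^W$.

Let $v$ be an inner node with children $v_1,\dots,v_p$, whose operators have been constructed. Take $L$ from (6). Independently choose a uniform $t\in[L]^p$, the random indices of Algorithm COMPLETE, and samples $a_j^l\in\{0,1\}^{A_j}$ from $\mu$ for $j=1,\dots,p$ and $l\in[L]\setminus\{t_j\}$.

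For a function $\phi$ of $W$, let $\phi_{j,a}$ be its restriction by $x[A_j]=a$, and define

$$\phi^{(j)}(y)=\big(\mathcal A_{v_j}\phi_{j,y[A_j]}\big)\big(y[W\setminus A_j]\big).$$

To evaluate $\mathcal A_v\phi$ at $x$, put $a_j^{t_j}=x[A_j]$, and let $z$ be the projection of $x$ on the variables of $W$ outside the parts. For $c\in[L]^p$ let

$$y(c)=(a_1^{c_1},\dots,a_p^{c_p},z),\qquad Y_j(c)=\phi^{(j)}(y(c)).$$

Note that $y(t)=x$. The value $(\mathcal A_v\phi)(x)$ is the answer of Algorithm COMPLETE on these arrays.

That algorithm never reads $Y_j$ where $c_j=t_j$. It therefore uses only the restrictions at the samples chosen in advance, and we can take

$$Q_v=\bigcup_j\ \bigcup_{l\ne t_j}\{a_j^l\}\times Q_{v_j}.$$

Let $f^*$ fit the tree, and let $M$ be any restriction of $f^*$ to $W$. We claim that, if $v$ has height at most $h$, then for every $\phi$

$$\mathbb E\operatorname{dist}(\mathcal A_v\phi,M)\le\kappa^h\big(\operatorname{dist}(\phi,M)+3P\delta\big)-3P\delta.\tag{7}$$

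This is clear at a leaf. At an inner node, draw $x$ from $\mu$. Since $\mu$ is a product distribution, the $pL$ vectors $a_j^l$ and the vector $z$ are independent samples from the corresponding marginals, whatever the value of $t$. Hence $t$ remains uniform after conditioning on these vectors and on the operators of the children.

The array $c\mapsto M(y(c))$ is $(R,\Lambda)$-cylindrical, so Proposition 4 applies. Each $y(c)$ has distribution $\mu$ and is independent of the operators of the children. Taking expectations, we obtain

$$\mathbb E\operatorname{dist}(\mathcal A_v\phi,M)\le4\Lambda\sum_j\mathbb E\operatorname{dist}(\phi^{(j)},M)+3P\delta.$$

Apply the induction hypothesis to $\phi_{j,a}$ and $M_{j,a}$, and average over $a$. This bounds each term of the sum by the right side of (7) with $h-1$ in place of $h$. As $\kappa\ge2$, inequality (7) follows.

At the root $v$, (7) gives

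$$\mathbb E\operatorname{dist}(\mathcal A_vf,f)\le\varepsilon+(\kappa^D+1)\operatorname{dist}(f,f^*).$$

Let $H$ agree with $f$ on $Q_v$ and with $\mathcal A_vf$ elsewhere. Then $H$ is an extension of the observed pdBf, and its distance from $f$ is no larger.

At every node, $L$ is at most $L_0=(R\kappa^D/\varepsilon)^{2^{O(P)}}$. Thus $|Q_v|\le2^{m_0}(PL_0)^D$. An evaluation at an inner node takes $L_0^{O(P)}n^{O(1)}$ steps and at most $PL_0^P$ evaluations at its children. The bound on the cost follows. □

## 6. Scheme $f=h_k(\dots h_2(h_1(S_1),S_2)\dots,S_k)$

It remains to construct splitting trees. For a cascade, we cut the sequence $1,\dots,k$ into intervals. An interval *misses* a set $A$ if none of its sets $S_i$ meets $A$.

**Proposition 6.** *Suppose that there are at most $b$ intervals, and each of them misses one of the disjoint sets $A_1,\dots,A_p$. After the other variables are fixed, every cascade of width $w$ is $(w^b,1)$-cylindrical.*

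**Proof.** Prescribe the state $y_i$ at the end of each interval. There are at most $w^b$ prescriptions, and each determines the value of $f$. The indicator that a prescription is followed is a product with one factor for each interval, and that factor depends only on the variables of the interval. Grouping the factors by a missed set gives a cylinder product. The function $f$ is a signed sum of these indicators. □

For a set $W$ of $m$ variables, the *load* of an interval is the sum of $|S_i\cap W|$ over its members. In the next two propositions we use only that each variable of $W$ occurs in at most $d$ sets, so that the total load is at most $dm$.

For any $B\ge s$, greedy cutting gives intervals of load at most $B$, any two consecutive ones having total load greater than $B$. Their number is at most $2dm/B+1$.

The following proposition is a version of the colouring arguments used for lower bounds by Alon and Maass [1] and in [3]. For $p\ge2$, put

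$$\pi=4^{-d/p},\qquad C=2pd/\pi^2,\qquad b=\lfloor2dC\rfloor+1.$$

**Proposition 7.** *If $m\ge Cs$, then there are disjoint sets $A_1,\dots,A_p\subseteq W$, each of size at least $\pi m/(4p)$, and a cutting into at most $b$ intervals, each of which misses one of them.*

**Proof.** Cut greedily with $B=m/C$, and colour the intervals independently and uniformly with $p$ colours. Let $B_j$ consist of the variables of $W$ that occur in no interval of colour $j$. Then

$$\mathbb E|B_j|\ge(1-1/p)^dm\ge\pi m.$$

Recolouring an interval changes $|B_j|$ by at most its load. By the bounded differences inequality for the variance,

$$\operatorname{Var}|B_j|\le\frac14\cdot\frac mC\cdot dm=\frac{\pi^2m^2}{8p}.$$

Chebyshev's inequality gives $\Pr[|B_j|<\pi m/2]\le1/(2p)$. So some colouring has $|B_j|\ge\pi m/2$ for all $j$.

Choose disjoint sets $A_j\subseteq B_j$ of size $\lfloor\pi m/(2p)\rfloor$, one after another. Since $\pi m/(2p)\ge1$, they are large enough. □

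A suitable colouring can be found by trying at most $p^b$ possibilities.

**Proposition 8.** *If $s+b\le m<Cs$, then there are $b$ disjoint subsets of $W$, each of size at least $(m-s)/(2b)$, and a cutting into at most $b$ intervals, each of which misses one of them.*

**Proof.** Cut greedily with $B=s$. There are at most $b$ intervals, and each misses at least $m-s$ variables of $W$. Choose $b$ disjoint sets of size $\lfloor(m-s)/b\rfloor$ one after another. Take the $j$th among the variables missed by the $j$th interval, or arbitrarily if there is no such interval. □

**Proof of Theorem 1.** (a) Take $p=2$, so that $C$ and $b$ depend only on $d$. Split a node by Proposition 7 or 8 whenever one of them applies.

At each step the positive integer $m-s$ loses at least a constant fraction of its value. Thus the depth is $O(\log n)$, and the leaves have fewer than $s+b$ variables. By Proposition 6, every cascade fits this tree with $R=w^b$ and $\Lambda=1$. Apply Proposition 5 with $P=b$, noting that $\kappa^D=n^{O(1)}$.

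(b) Take $p=\lceil\sqrt d\,\rceil+1$, and use Proposition 7 only. Now $1/\pi$, $C$ and $b$ are all $2^{O(\sqrt d)}$. We have

$$m_0\le Cs,\qquad D\le(4p/\pi)\ln n+1,\qquad R=w^b,\qquad\Lambda=1.$$

Proposition 5 gives the stated cost, which also covers the construction of the tree. □

## 7. Scheme $f=g(S_0,h_1(S_1),\dots,h_k(S_k))$ and hierarchical schemes

**Proof of Corollary 1.** (a) Process $S_1,\dots,S_k$ while storing the values of the $h_i$, and then process $S_0$. Empty sets can be omitted. This is a cascade of width $\max(2,2^k)$.

(b) Evaluate the formula depth first, always entering first a child with the largest number of leaves. This order depends only on the skeleton.

Before a leaf is read, we must store the values of the completed children of its ancestors. An ancestor has such children only if the path continues through a child other than the first, and that child has at most half of its leaves. There are at most $\log_2(dn)$ such ancestors. Hence we have a cascade with $s=1$ and $w\le(dn)^a$.

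(c) These programs are cascades with $s=1$.

(d) Let the length be at most $n\log^2n/\omega$, where $\omega\to\infty$. Put $d=\lceil\log^2n/\sqrt\omega\,\rceil$. At most $n/\sqrt\omega$ variables are read more than $d$ times.

Keep these variables in every node of the tree, and split the others as in Theorem 1(b). Since $2^{O(\sqrt d)}=n^{o(1)}$, we have $m_0=o(n)$. The second factor in Proposition 5 is $2^{o(n)}$ as well. □

**Example 1.** Let $f$ be the parity of the products $x_ix_j$ over the edges of a cubic expander. This formula has fan-in two and reads each variable three times. The edges crossing any balanced cut contain a matching of size $\Omega(n)$ that is induced in the graph of crossing edges. Up to signs of rows and columns, the matrix of $f$ across the cut therefore contains a Hadamard matrix of order $2^{\Omega(n)}$. No ordering of the variables gives small rank. Nevertheless, Corollary 1(b) applies to this skeleton with any choice of gates.

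**Example 2.** Let the variables be the edges of the complete graph on $k$ vertices, and let $S_i$ consist of the edges at vertex $i$. Then $d=2$, and every two groups intersect. The truth table of $g(h_1(S_1),\dots,h_k(S_k))$ has $2^{k(k-1)/2}$ entries. For $\varepsilon\ge2^{-k}$, Corollary 1(a) gives cost $2^{O(k\log k)}$. Under the uniform distribution, $2^{k-2}$ examples are necessary already for $\varepsilon=1/4$.

## 8. Functions with short multiparty protocols

**Proof of Theorem 2.** Split every set of $m\ge p$ variables using any $p$ disjoint parts of size $\lfloor m/p\rfloor$. The tree has depth $O(p\log n)$, and $m_0<p$.

At an inner node, extend the parts to a partition of $V$ and take a protocol for it. Once the coins are fixed, the inputs producing a given transcript are described by a cylinder product [3]. This remains so when the variables outside the parts are fixed.

Let $G$ be $2^c$ times the expected answer, written as $\pm1$. Then $1\le fG\le2^c$, and the coefficients of $G$ have absolute sum at most $4^c$. Apply Proposition 5 with $R=4^c$ and $\Lambda=2^c$. □

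**Example 3.** Let $f$ be a vote of weight $\Lambda$ of functions $g_l$. Suppose that each $g_l$ is an arbitrary function of the value of an integer polynomial of degree less than $p$, taken modulo some $m_l\le m$.

We use the protocol of Håstad and Goldmann [13]. The players choose $l$ with probability proportional to $|a_l|$. Every monomial is visible to some player, so $g_l$ can be evaluated by announcing $p$ partial sums. The answer $\operatorname{sgn}(a_l)g_l$ is correct with probability at least $1/2+1/(2\Lambda)$. Thus we can take $c=O(p\log m+\log\Lambda)$.

For fixed degree, and for $m,\Lambda,1/\varepsilon$ polynomial in $n$, the cost is $n^{O(\log^2n)}$. This covers majorities of polynomially many polynomial threshold functions of fixed degree and polynomial weight.

## 9. Scheme $f=g(h_1(S_1),\dots,h_k(S_k))$ with unknown sets

Here the parts are chosen at random, in the spirit of the lower bound of Razborov and Wigderson [19].

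**Proof of Theorem 3.** Put

$$p=\lceil\sqrt{\log_2k}\,\rceil+1,\qquad\gamma=\frac1{2ps\lceil(2k)^{1/p}\rceil}.$$

Split every set of $m\ge1/\gamma$ variables using $p$ uniformly random disjoint parts of size $\lfloor\gamma m\rfloor$. Then $m_0<1/\gamma$, and the depth is at most

$$D=\lceil(2/\gamma)\ln n\rceil+1=2^{O(\sqrt{\log k})}s\log n.$$

Consider an inner node. A *transversal* is a $p$-tuple of variables, all in one set $S_i$, whose $j$th member lies in $A_j$ for every $j$. There are at most $ks^p$ candidate tuples.

The parts together occupy at most half of the node's variables. Hence any $u$ distinct variables fall into prescribed parts with probability at most $(2\gamma)^u$. The probability that there are $t$ pairwise disjoint transversals is therefore at most

$$\big(ks^p(2\gamma)^p\big)^t\le2^{-t}.$$

Take $t=\lceil D\log_2p+\log_2(2/\varepsilon)\rceil$. There are at most $p^D$ inner nodes. So with probability at least $1-\varepsilon/2$, none of them has $t$ disjoint transversals.

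Assume this, and fix an inner node and the variables outside its parts. Let $Z$ be the union of a maximal family of disjoint transversals. Then $|Z|<pt$, and every set $S_i\setminus Z$ misses some part. Assign each index $i$ to such a part.

Let $g_l$ be one of the symmetric functions in the vote. Prescribe the values of the variables in $Z$. For each $j$, prescribe also the number of true arguments $h_i$ of $g_l$ whose indices are assigned to $A_j$. There are at most $2^{pt}(k+1)^p$ prescriptions, and each determines $g_l$.

After the prescribed values are substituted for $Z$, the $j$th count does not depend on $A_j$. The condition on $Z$ is a product of conditions on single variables. As $p\ge2$, the indicator of each prescription is a cylinder product.

Taking $G=\sum a_lg_l$, we see that $f$ fits the tree with parameters $R=\Lambda2^{pt}(k+1)^p$ and $\Lambda$. Apply Proposition 5 with accuracy $\varepsilon/2$. The total expected error is at most $\varepsilon$. The logarithm of the cost is $2^{O(p)}D^2\log(\Lambda/\varepsilon)$, as required. □

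## 10. Conclusions

We have shown that a known decomposition of bounded overlap can be exploited, although its component functions are arbitrary and their values are never observed. Table 1 lists the principal cases. All entries assume chosen examples and a product distribution.

**Table 1.** Summary of results, for fixed $\varepsilon$

| Functions | Structure | Cost |
|---|---|---|
| Scheme (1), bounded overlap, sets of size at most $s$ | sets given | $2^s(2^kn)^{O(\log n)}$ |
| Bounded-read formulas of bounded fan-in | skeleton given | $n^{O(\log n)}$ |
| Bounded-read oblivious programs of polynomial width | order given | $n^{O(\log n)}$ |
| Oblivious programs of polynomial width and length $o(n\log^2n)$ | order given | $2^{o(n)}$ |
| Functions with $c$-bit protocols under all partitions, fixed number of players | not needed | $2^{O(c\log^2n)}$ |
| Symmetric $g$, polynomial $k$, sets of size $n^{o(1)}$ | not needed | $2^{n^{o(1)}}$ |

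Several questions remain. The constants in our exponents are large, and we do not know whether polynomial cost is possible in Corollary 1(b) and (c). Our extensions are not themselves of the given scheme, so the results do not conflict with the NP-completeness theorems of [5]. Some assumption on the distribution is to be expected: under cryptographic assumptions, read-thrice formulas cannot be predicted in polynomial time under arbitrary distributions, even with queries [2].

The most interesting question is whether the sets in Theorem 1 must be given. Theorem 3 dispenses with them for a restricted outer function, but it does not identify them. By Proposition 5, it would suffice to find a shallow splitting tree that fits $f$, rather than the decomposition itself.
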